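# Classification under local prior mass and margin assumptions: an adaptive randomized estimator and converse results

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be deduced from the weights that a prior gives to the balls around one classifier, for the pseudo-distance $\mathbb P[f_1(X)\neq f_2(X)]$, when the law of $X$ is unknown.

For any prior and any finite label set, we construct a randomized estimator with no tuning parameter and prove a relative bound that is both localized and chained. No net and no entropy assumption is used. Assume a one-sided margin condition with exponent $\kappa$, and weights around the best function that are polynomial (exponent $q>0$) or doubling ($q=0$). The estimator then attains the minimax rate, logarithmic factors included, for all $\kappa$ and $q$ at once. For $q>0$ and $1<\kappa<\infty$, the standard Gibbs estimator can be polynomially slower at every temperature.

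For binary labels we prove converse results, by turning an arbitrary estimator into a prior. For $q>0$ and any set of marginals and targets, the rates above are attainable for all $\kappa$ if and only if a prior with polynomial weights, in an averaged sense, can be computed from unlabeled data. When the marginal is known and $\kappa=1$, one prior makes our estimator match any given estimator at every target, up to constant factors in risk and sample size and an additive inverse sample size.

The results are statistical: the estimator is not computationally practical.

*Key words and phrases.* Gibbs classifiers, margin assumptions, PAC-Bayesian bounds, chaining, localization, adaptation, unknown marginal.

**Contents.** 1. Setup and notations. 2. Known PAC-Bayesian bounds. 3. Convergence rates under prior mass and margin assumptions. 4. From estimators to priors. 5. Lower bounds. 6. Proofs.

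## 1. Setup and notations

The observations $(X_i,Y_i)_{i=1}^N$, with $N\ge 8$, are independent with common law $\mathbb P$ on $\mathcal X\times\mathcal Y$. The label set $\mathcal Y$ is finite. A classifier is a measurable map $f:\mathcal X\to\mathcal Y$. With $\bar{\mathbb P}$ the empirical distribution, the expected and empirical risks are
$$R(f)\triangleq\mathbb P[Y\ne f(X)],\qquad r(f)\triangleq\bar{\mathbb P}[Y\neq f(X)].$$
For a distribution $\mathbb Q$, put $\mathbb Q_{f,g}\triangleq\mathbb Q[f(X)\ne g(X)]$.

A model $\mathcal F$ is a set of classifiers, and $\tilde f$ denotes a minimizer of $R$ on $\mathcal F$. A randomized estimator maps the sample to a distribution on $\mathcal F$. We write $\rho h$ for $\int h\,d\rho$, $K$ for the Kullback-Leibler divergence, and $\pi_h$ for the distribution with density $e^h/\pi e^h$ with respect to $\pi$. The standard Gibbs estimator with prior $\pi$ is $\pi_{-\lambda r}$. The symbol $\mathbb E$ denotes expectation over the data, and $\breve C$ is a positive constant depending only on the parameters in the assumptions.

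Audibert [2] related the accuracy of Gibbs estimators to the prior weights of the $\mathbb P_{\cdot,\cdot}$-balls around $\tilde f$. To reach the optimal rates, that work needs something more than these weights: a two-sided margin assumption, a net for the unknown pseudo-distance, or a bracketing or empirical entropy bound on the whole model. We study whether the weights suffice by themselves, and whether they are necessary.

### 1.1. Measurability

The model carries a $\sigma$-algebra for which $(f,x)\mapsto f(x)$ is measurable. Randomized estimators and data-dependent priors are Markov kernels. We take no supremum over $\mathcal F$, so outer expectations are not needed.

### 1.2. Weights of balls and local Gibbs distributions

For a prior $\pi$ and a classifier $f$, define
$$H_f(u)\triangleq-\log\pi(\mathbb P_{\cdot,f}\le u),\qquad \Phi_f(\lambda)\triangleq-\log\pi\exp(-\lambda\mathbb P_{\cdot,f}),\qquad \mathcal E_f(\lambda)\triangleq\pi_{-\lambda\mathbb P_{\cdot,f}}\mathbb P_{\cdot,f}.$$
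These depend on $\mathbb P$ only through the law of $X$. We add a superscript $\pi$ when the prior varies.

The function $\Phi_f$ is concave and nondecreasing, with $\Phi_f(0)=0$ and $\Phi_f'=\mathcal E_f\in[0,1]$. Our measure of complexity is $\mathcal E_f$, the mean distance to $f$ once the prior has been tilted towards $f$.

**Lemma 1.1.** *Let $\lambda,u>0$.*

1. *We have $\lambda\mathcal E_f(\lambda)\le\Phi_f(\lambda)\le\lambda u+H_f(u)$. Conversely, $H_f\big(\frac{\Phi_f(\lambda)+1}{\lambda}\big)\le\Phi_f(\lambda)+1$.*
2. *If $\pi(\mathbb P_{\cdot,f}\le 2v)\le e^D\pi(\mathbb P_{\cdot,f}\le v)$ for all $v>0$, then $\mathcal E_f(\lambda)\le 2D/\lambda$.*
3. *We have*
$$\int_0^1\mathcal E_f(Nh^2)\,dh\le2\int_0^1\min\Big\{1,\sqrt{\tfrac{H_f(v)}{Nv}}\Big\}\,dv .$$

*Proof.* See Section 6.1. □

Section 2 collects the concentration inequalities we use. Section 3 defines the estimator and states the main bound, Theorem 3.2. Section 4 contains the converse results, which lead to the equivalence in Theorem 4.5. Section 5 shows that the rates cannot be improved. The longer proofs are in Section 6.

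## 2. Known PAC-Bayesian bounds

For a bounded measurable function $h$, the variational formula reads
$$-\log\pi e^{-h}=\min_\rho\{\rho h+K(\rho,\pi)\},\tag{2.1}$$
and the minimum is attained at $\pi_{-h}$. The next inequalities are standard; see [5] for bounds of this type.

**Theorem 2.1.** *Fix distributions $\nu,\nu'$ on $\mathcal F$, a classifier $f$, and reals $x>0$ and $0<\eta\le\frac12$. Each of the following holds with probability at least $1-e^{-x}$, simultaneously for all distributions $\rho,\rho'$:*
$$\rho\mathbb P_{\cdot,f}\le2\rho\bar{\mathbb P}_{\cdot,f}+2\,\frac{K(\rho,\nu)+x}{N},\tag{2.2}$$
$$\rho\bar{\mathbb P}_{\cdot,f}\le2\rho\mathbb P_{\cdot,f}+\frac{K(\rho,\nu)+x}{N},\tag{2.3}$$
$$\rho(R-r)-(R-r)(f)\le\eta\,\rho\bar{\mathbb P}_{\cdot,f}+\frac{K(\rho,\nu)+x}{N\eta},\tag{2.4}$$
$$\rho(R-r)-\rho'(R-r)\le\eta\,(\rho\otimes\rho')\bar{\mathbb P}_{\cdot,\cdot}+\frac{K(\rho,\nu)+K(\rho',\nu')+x}{N\eta}.\tag{2.5}$$

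*Proof.* Suppose that $\mathbb Ee^{U(g)}\le1$ for each $g$. By Fubini's theorem, Markov's inequality and (2.1), with probability at least $1-e^{-x}$ we have $\rho U\le K(\rho,\nu)+x$ for all $\rho$.

Since $\mathbb E\exp(sN\bar{\mathbb P}_{g,f})\le\exp\{(e^s-1)N\mathbb P_{g,f}\}$, we may take $U=N(\frac12\mathbb P_{g,f}-\bar{\mathbb P}_{g,f})$ or $U=N(\bar{\mathbb P}_{g,f}-2\mathbb P_{g,f})$. This gives (2.2) and (2.3).

Let $W=\mathbb 1_{Y\ne g(X)}-\mathbb 1_{Y\ne g'(X)}$, so that $W^2\le\mathbb 1_{g(X)\ne g'(X)}$. As in [6], we use $e^{-\eta W-\eta^2W^2}\le1-\eta W$. It shows that we may take
$$U=N\eta[(R-r)(g)-(R-r)(g')]-N\eta^2\bar{\mathbb P}_{g,g'}.$$
Fixing $g'=f$ gives (2.4). Integrating against $\nu\otimes\nu'$ gives (2.5). □

## 3. Convergence rates under prior mass and margin assumptions

### 3.1. The assumptions

Let $q\ge0$, $\kappa\in[1,+\infty]$ and $C',C''\ge1$.

**(PM)** For $0<\lambda\le N$, we have $\mathcal E_{\tilde f}(\lambda)\le C'\lambda^{-\frac1{1+q}}$.

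**(MA)** For $g\in\mathcal F$, we have $\mathbb P_{g,\tilde f}\le C''[R(g)-R(\tilde f)]^{1/\kappa}$.

By Lemma 1.1, (PM) holds for $q>0$ when $H_{\tilde f}(u)\le\breve Cu^{-q}$. It holds for $q=0$ when the prior is doubling at $\tilde f$. It involves balls with a single center, and the model may have infinite entropy.

Assumption (MA) is (MA2) of [2]. It is void for $\kappa=+\infty$, and exponents involving $\kappa$ are then read as limits. For binary labels, it follows from Tsybakov's condition [22] when the Bayes classifier belongs to $\mathcal F$.

The target rates are
$$v_N(\kappa,q)\triangleq\begin{cases}N^{-\frac{\kappa}{2\kappa-1+q}}&\text{if }q<1\text{ or }\kappa=1,\\ N^{-1/2}\log N&\text{if }q=1\text{ and }\kappa>1,\\ N^{-\frac1{1+q}}&\text{if }q>1.\end{cases}$$

### 3.2. The standard Gibbs classifier

Unchained PAC-Bayesian bounds [5, 10, 15, 21] depend on the prior mass of sets of small excess risk. Under (MA), a ball of radius $u$ only guarantees an excess risk of at most $u$. For $q>0$ these bounds therefore give the rate $N^{-\kappa/(2\kappa-1+q\kappa)}$, which also appears in [2, Section 3.4]. For $\kappa>1$ it is polynomially slower than $v_N$.

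This loss is real for the standard Gibbs classifier, even when the temperature is chosen from the data.

**Theorem 3.1.** *Let $q>0$ and $1<\kappa<\infty$. For each large $N$ there are a binary model, a prior and a distribution satisfying (MA) with $C''=2$ and $H_{\tilde f}(u)\le u^{-q}$, such that with probability tending to one,*
$$\inf_{\lambda\ge0}\pi_{-\lambda r}R-R(\tilde f)\ge\breve C\,N^{-\frac{\kappa}{2\kappa-1+q\kappa}}.$$

*Proof.* See Section 6.2. □

### 3.3. The relabeled Gibbs classifier

Our estimator first replaces the observed labels by a vector $y\in\mathcal Y^N$. It then runs a standard Gibbs classifier on these new labels, at a fixed temperature.

Identify a classifier with the vector of its values at $X_1,\dots,X_N$. Then $r(y)$ and $\bar{\mathbb P}_{y,z}$ make sense for all $y,z\in\mathcal Y^N$. For integers $j,k\ge1$, define
$$\lambda_j\triangleq N4^{-j},\qquad\rho_{y,j}\triangleq\pi_{-\lambda_j\bar{\mathbb P}_{\cdot,y}},\qquad p(y,k)\triangleq\sum_{j=1}^k2^{-j}\rho_{y,j}\bar{\mathbb P}_{\cdot,y}.$$
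The penalty $p(y,k)$ is an observable Riemann sum for an integral of the form $\int\mathcal E(Nh^2)\,dh$.

On the finite set of pairs $(y,k)$ with $y\in\mathcal Y^N$ and $2\le k\le\log_2N$, consider
$$G\big((y,k),(z,l)\big)\triangleq r(y)-r(z)+105\,[p(y,k)-p(z,l)]+22\,(2^{-k}-2^{-l})\,\bar{\mathbb P}_{y,z}.$$
This matrix is antisymmetric, so the associated zero-sum game has value zero. Hence there is a probability vector $\hat w$ such that
$$\sum_{y,k}\hat w(y,k)\,G\big((y,k),(z,l)\big)\le0\qquad\text{for all }(z,l).\tag{3.1}$$
We take the solution of smallest Euclidean norm. It is a semialgebraic, hence Borel, function of $G$. The *relabeled Gibbs classifier* is
$$\hat\rho\triangleq\sum_{y,k}\hat w(y,k)\,\rho_{y,1}.$$
It depends only on the prior and the sample.

**Theorem 3.2.** *Let $C_0=1200$. Take any prior on $\mathcal F$, any distribution $\mathbb P$, any classifier $f$, and reals $0<\tau\le\frac18$ and $0<\epsilon<1$. With probability at least $1-\epsilon$,*
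$$\hat\rho R-R(f)\le C_0\Big\{\tau\,\hat\rho\mathbb P_{\cdot,f}+\int_\tau^1\mathcal E_f(Nh^2)\,dh+\frac{\log(7\epsilon^{-1})}{N\tau}\Big\}.\tag{3.2}$$
*Consequently,*
$$\mathbb E\hat\rho R-R(f)\le C_0\Big\{\tau\,\mathbb E\hat\rho\mathbb P_{\cdot,f}+\int_\tau^1\mathcal E_f(Nh^2)\,dh+\frac{3}{N\tau}\Big\}.\tag{3.3}$$

*Proof.* See Section 6.3. □

The parameter $\tau$ appears only in the analysis, which is why the estimator is adaptive.

**Corollary 3.3.** *Under (PM) and (MA), with probability at least $1-\epsilon$,*
$$\hat\rho R-R(\tilde f)\le\breve C\log(7\epsilon^{-1})\,v_N(\kappa,q).$$
*Moreover $\mathbb E\hat\rho R-R(\tilde f)\le\breve Cv_N(\kappa,q)$. This second bound remains true for a random prior independent of the sample, if (PM) holds for $\mathbb E\mathcal E_{\tilde f}$.*

*Proof.* See Section 6.4. □

*Remark 3.1.* Take $\tau=\frac18N^{-1/2}$ and apply Lemma 1.1. Without any assumption, every classifier $f$ satisfies
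$$\mathbb E\hat\rho R-R(f)\le 2C_0\int_0^1\min\Big\{1,\sqrt{\tfrac{H_f(u)}{Nu}}\Big\}du+\frac{25\,C_0}{\sqrt N}.$$
Integrals of this type are identified in [2, Remark 6.3] as governing the deviations between two $\mathbb P_{\cdot,\cdot}$-balls. Here only the integral at the comparator remains, and the estimator does not need to know the balls.

*Remark 3.2.* Localization of the prior is due to Catoni [5]. Chained PAC-Bayesian and information bounds appear in [1, 2, 3, 7], and [1] also derives a multi-temperature Gibbs estimator. Integrating a free energy or an estimation error over scales is central to the recent work on majorizing measures [17, 20, 24]. Solutions of (3.1) are known in social choice as maximal lotteries [9].

Rates of the form $v_N$ are classical under entropy or Rademacher conditions on the model [2, 14, 18, 22]. To our knowledge, they were not known under (PM) and (MA) alone with an unknown marginal.

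*Remark 3.3.* Corollary 3.3 does not contain the faster rates that [2] obtains for $q\ge1$ under a two-sided margin assumption. Nor does it contain the recent optimal distribution-free bounds for VC classes [11, 19].

## 4. From estimators to priors

In this section $\mathcal Y=\{0,1\}$. For a marginal $\mu$ and a classifier $f$, let $\mathbb P^{\mu,f}$ be the law under which $X\sim\mu$ and $Y$ is $f(X)$ flipped with probability $\frac14$. Under this law $R(g)-R(f)=\frac12\mu_{g,f}$. So if $f\in\mathcal F$, then (MA) holds with $\kappa=1$ and $C''=2$.

Let $A_n$ be any randomized estimator with values in $\mathcal F$ that uses $n$ observations. Its error on a sample from $\mathbb P^{\mu,f}$ is
$$a_n(\mu,f)\triangleq\mathbb E\,A_n\,\mu_{\cdot,f}.$$

For $\mathbf x\in\mathcal X^n$, we define a *retraining kernel* $T_{\mathbf x}$ from $\mathcal F$ to $\mathcal F$. Starting from $g$, label the points of $\mathbf x$ by $g$, flip each label independently with probability $\frac14$, and draw a new classifier by running $A_n$ on this artificial sample. No true label is used.

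**Lemma 4.1.** *Let $\pi$ be a fixed prior and $\mathbf X\sim\mu^{\otimes n}$. For every classifier $f$ and every $\lambda>0$,*
$$\mathbb E\,\Phi_f^{\pi T_{\mathbf X}}(\lambda)\le\Phi_f^\pi(n)+\lambda\,a_n(\mu,f).$$

*Proof.* Put $\rho=\pi_{-n\mu_{\cdot,f}}$. Given $\mathbf X$, compare two laws of the triple formed by the starting classifier $g$, the artificial labels and the output $g'$.

- Under $Q$, $g\sim\pi$ and the labels are noisy values of $g$.
- Under $Q'$, $g\sim\rho$ and the labels are noisy values of $f$.

In both cases $g'$ is drawn by $A_n$. By the chain rule,
$$K(Q',Q)=K(\rho,\pi)+\frac{\log3}{2}\sum_{i=1}^n\rho\{g:g(X_i)\ne f(X_i)\}.$$
Its expectation is at most $K(\rho,\pi)+n\rho\mu_{\cdot,f}=\Phi^\pi_f(n)$. By (2.1),
$$\Phi_f^{\pi T_{\mathbf X}}(\lambda)\le\lambda\, Q'\mu_{g',f}+K(Q',Q).$$
Finally $\mathbb E\,Q'\mu_{g',f}=a_n(\mu,f)$. □

### 4.1. Known marginal

A prior that is nearly invariant under retraining has the same $\Phi_f$ on both sides of Lemma 4.1. This bounds the increments of $\Phi_f$, and therefore $\mathcal E_f$.

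**Theorem 4.2.** *Fix a marginal $\mu$, estimators $(A_n)$, and weights $w_n\ge0$ with $\sum_n w_n<1$. There is a prior on $\mathcal F$ such that, for every classifier $f$ and every $n$ with $w_n>0$,*
$$\mathcal E_f(2n)\le2a_n(\mu,f)+\frac{\log(w_n^{-1})}{n}.$$

*Proof.* Let $T_n=\int T_{\mathbf x}\,\mu^{\otimes n}(d\mathbf x)$ and $S=\sum_nw_nT_n$. For an arbitrary prior $\pi^{(0)}$, set
$$\pi=\Big(1-\sum_nw_n\Big)\sum_{i\ge0}\pi^{(0)}S^i.$$
This is a probability distribution, and $\pi\ge\pi S\ge w_n\pi T_n$. Jensen's inequality and Lemma 4.1 give
$$\Phi_f^\pi(2n)\le\log(w_n^{-1})+\Phi_f^{\pi T_n}(2n)\le\log(w_n^{-1})+\Phi_f^\pi(n)+2n\,a_n(\mu,f).$$
By concavity, $n\mathcal E_f(2n)\le\Phi_f^\pi(2n)-\Phi_f^\pi(n)$. □

For $\kappa=1$, the relabeled Gibbs classifiers therefore form a complete class up to constants.

**Corollary 4.3.** *Fix $\mu$ and $C''\ge2$. For $f\in\mathcal F$, let $\mathcal P_f$ be the set of distributions with marginal $\mu$ that satisfy (MA) with $\tilde f=f$ and $\kappa=1$. For any estimator $A_n$ with values in $\mathcal F$, there is one prior such that, for all $N\ge8(C_0C'')^2n$ and all $f\in\mathcal F$,*
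$$\sup_{\mathbb P\in\mathcal P_f}\big\{\mathbb E\hat\rho R-R(f)\big\}\le8C_0\sup_{\mathbb P\in\mathcal P_f}\big\{\mathbb EA_nR-R(f)\big\}+\frac1n.$$

*Proof.* Use Theorem 4.2 with a single nonzero weight, chosen so that $2C_0\log(w_n^{-1})=\frac14$. Apply (3.3) with $\tau=(2C_0C'')^{-1}$, for which $N\tau^2\ge2n$. By (MA), the first term on the right is at most half the left side. Hence
$$\mathbb E\hat\rho R-R(f)\le2C_0\mathcal E_f(2n)+\frac{6C_0}{N\tau}\le4C_0\,a_n(\mu,f)+\frac1n.$$
Now $\mathbb P^{\mu,f}\in\mathcal P_f$, and under this law the excess risk of $A_n$ is $\frac12a_n(\mu,f)$. □

### 4.2. Unknown marginal

When $\mu$ is unknown, we retrain on fresh unlabeled samples of doubling sizes.

**Theorem 4.4.** *For any estimators $(A_n)$ and any $N$, there is a prior computed from $N$ unlabeled observations with the following property. For every marginal $\mu$, every classifier $f$ and every $1\le\lambda\le N$, with $k=\lfloor\log_2\lambda\rfloor$,*
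$$\mathbb E\Phi_f(\lambda)\le2+2\log(k+2)+4\sum_{j=0}^{k-1}2^j\,a_{2^j}(\mu,f).$$

*Proof.* See Section 6.5. □

Together with Corollary 3.3, this determines exactly when the rates $v_N$ are available.

**Theorem 4.5.** *Let $\mathcal Y=\{0,1\}$ and $q>0$. Let $\mathcal S$ be any set of pairs $(\mu,f)$ with $f\in\mathcal F$. The following are equivalent, where all estimators take their values in $\mathcal F$.*

1. *Some estimators satisfy $\sup_{(\mu,f)\in\mathcal S}a_n(\mu,f)=O(n^{-\frac1{1+q}})$.*
2. *There are a constant $C$ and, for each $N$, a prior on $\mathcal F$ computed from $N$ unlabeled observations, such that $\mathbb E\Phi_f(\lambda)\le C\lambda^{\frac q{1+q}}$ for all $(\mu,f)\in\mathcal S$ and $1\le\lambda\le N$.*
3. *One sequence of estimators has, for every $\kappa\in[1,+\infty]$ and every $C''$, an expected excess risk $O(v_N(\kappa,q))$, uniformly over the distributions that satisfy (MA) and have $(\mathbb P(dX),\tilde f)\in\mathcal S$.*

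*Proof.* Theorem 4.4 gives $1\Rightarrow2$, since $q>0$.

Assume 2. Compute the prior from the inputs of one half of the sample, and compute $\hat\rho$ from the other half. By Lemma 1.1 and the bound $\mathcal E_f\le1$, (PM) holds in expectation. Corollary 3.3 gives 3.

Finally, 3 with $\kappa=1$ and $C''=2$, applied to the distributions $\mathbb P^{\mu,f}$, gives 1. □

*Remark 4.1.* By the first part of Lemma 1.1, condition 2 is an averaged form of $H_f(u)\le\breve Cu^{-q}$, for radii down to the order $N^{-1/(1+q)}$. Improper estimators are covered by enlarging $\mathcal F$. Under Tsybakov's condition with the Bayes classifier in $\mathcal F$, assumption (MA) survives any such enlargement.

*Remark 4.2.* Covering entropy characterizes learnability for a known marginal [4]. For a family of marginals, even a uniform entropy bound does not imply learnability [8]. So covering entropy cannot replace condition 2.

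The closest earlier construction is that of Hopkins, Kane, Lovett and Mahajan [13]. They obtain a random cover by running an estimator on all labelings of an unlabeled sample by the model. If noiseless learning to accuracy $u$ takes $n(u)$ observations, their general bound for arbitrary labels is of order $n(u/2)/u^2$.

Bounds relating $\Phi_f$ to cumulative prediction risk go back to Haussler and Opper [12]. Theorem 4.2 can be viewed as a statistical analogue of the existence of doubling measures on doubling spaces [23]. The comparison of Gibbs bounds with arbitrary estimators also complements [16], which shows a limitation of PAC-Bayesian bounds with priors that do not depend on the distribution.

## 5. Lower bounds

For $q\ne1$, the next result is essentially contained in [2, Theorems 3.3 and 3.11]. For $q=1$, the bounds of [2] leave a logarithmic gap. The logarithm is necessary exactly when $\kappa>1$.

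**Theorem 5.1.** *Let $q\ge0$ and $\kappa\in[1,+\infty]$. For each large $N$ there are a finite binary model, a prior, and a finite set $\mathcal P$ of distributions with a common marginal, satisfying (PM) with $C'=7$ and (MA) with $C''=2$, such that every estimator $\hat f$, proper or not, satisfies*
$$\max_{\mathbb P\in\mathcal P}\big\{\mathbb ER(\hat f)-R(\tilde f)\big\}\ge\breve C\,v_N(\kappa,q).$$

*Proof.* See Section 6.6. □

## 6. Proofs

### 6.1. Proof of Lemma 1.1

Concavity gives $\lambda\mathcal E_f(\lambda)\le\Phi_f(\lambda)$. The rest of part 1 follows from
$$e^{-\lambda u-H_f(u)}\le e^{-\Phi_f(\lambda)}\le e^{-H_f(u)}+e^{-\lambda u}.$$

For part 2, write $e^{-\Phi_f(\lambda)}=\int_0^\infty e^{-s}\pi(\mathbb P_{\cdot,f}\le s/\lambda)\,ds$. The doubling assumption gives $\Phi_f(\lambda)-\Phi_f(\lambda/2)\le D$. By concavity this difference is at least $\frac\lambda2\mathcal E_f(\lambda)$.

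For part 3, the function $\psi(v)=\sqrt{H_f(v)/(Nv)}$ is nonincreasing and vanishes for $v\ge1$. Let $u(h)$ be the length of the interval $\{v>0:\psi(v)>h\}$. Part 1 gives $\mathcal E_f(Nh^2)\le2v$ for every $v>u(h)$. Hence $\mathcal E_f(Nh^2)\le2u(h)$. By Fubini's theorem, $\int_0^1u(h)\,dh=\int_0^1\min\{1,\psi(v)\}\,dv$.

### 6.2. Proof of Theorem 3.1

Let $c=(1-2^{-q})/96$, and define $\delta$, $t$ and $h$ by
$$N\delta^{2-1/\kappa+q}=c,\qquad t=\delta^{1/\kappa},\qquad h=\delta/t.$$
Then $\delta$ has the order of the announced lower bound, $\delta,t,h\to0$, and
$$Nth^2=Nh\delta=c\,\delta^{-q}\to\infty.$$

**The distribution.** Let $\mathcal X$ be the disjoint union of $[0,1]$ and a set $B$ of $N^3$ points. The marginal is uniform on each part, and gives mass $t$ to $B$. On $[0,1]$ the label is $0$. On $B$ it is $1$ with probability $(1-h)/2$.

The model consists of the functions $\mathbb 1_{[0,u)\cup V}$ with $u\in[0,1]$ and $V\subset B$. Thus $\tilde f=0$. Suppose that $g$ equals $1$ on mass $a$ in $[0,1]$ and on mass $b\le t$ in $B$. Its excess risk is $a+hb$, and $hb\ge b^\kappa$. So (MA) holds with $C''=2$.

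**The prior.** Draw $u$ with distribution function $\exp(1-u^{-q})$ on $(0,1]$. Independently, toss a fair coin. On tails, set $V=\emptyset$. On heads, draw $V$ uniformly among the subsets of $B$. For $u\le1$,
$$\pi(\mathbb P_{\cdot,\tilde f}\le u)\ge\tfrac12\exp(1-u^{-q})\ge\exp(-u^{-q}).$$
The empirical risk is the sum of a function of $u$ and a function of $V$. So these two components remain independent under every Gibbs distribution.

**A typical sample.** Let $n$ be the number of observations in $B$, and let $M=\sum_{i:X_i\in B}(1-2Y_i)$. By Chebyshev's inequality and a union bound, with probability tending to one:

- no point of $B$ is observed twice;
- $M\le3nh$;
- $\bar{\mathbb P}(X\in[0,2\delta])\le3\delta$.

We work on this event, with $N$ large.

*First case: $\lambda\le16Nh$.* Bound the normalizing constant from below by the contribution of $\{u\le2\delta\}$. The Gibbs probability of $\{u\le\delta\}$ is then at most
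$$\exp\big\{-(1-2^{-q})\delta^{-q}+48Nh\delta\big\}=\exp(-48c\,\delta^{-q})\le\tfrac12.$$
The excess risk is therefore at least $(1-t)\delta/2\ge\delta/5$.

*Second case: $\lambda>16Nh$.* Put $s=\lambda/(2N)>8h$. The Gibbs odds of heads against tails are $e^{-sM}(\cosh s)^n$. The function $s^{-1}\log\cosh s$ is increasing, and its value at $8h$ is at least $3h$ for small $h$. So these odds are at least one.

Given heads, each unobserved point of $B$ belongs to $V$ with probability $\frac12$. The excess risk is therefore at least $ht(1-N^{-2})/4\ge\delta/5$.

### 6.3. Proof of Theorem 3.2

The idea is to chain the observable distributions $\rho_{y,j}$, while measuring their divergences from a prior localized at $f$. The game (3.1) then exchanges the complexity of $y$ for that of $f$.

Write $\bar\Phi_y(\lambda)=-\log\pi\exp(-\lambda\bar{\mathbb P}_{\cdot,y})$. This function is concave and nondecreasing in $\lambda$, and its derivative at $\lambda_j$ is $\rho_{y,j}\bar{\mathbb P}_{\cdot,y}$.

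#### 6.3.1. First step: the event at one scale

Fix $f$, an integer $k\ge1$ and a real $x\ge1$. The distribution
$$\nu=\pi_{-2\lambda_k\mathbb P_{\cdot,f}}$$
does not depend on the sample. Let $\Omega(k,x)$ be the event, given by Theorem 2.1 with $\nu'=\nu$, on which the following hold:

- (2.2) and (2.3);
- (2.4) with $\eta=2^{-k}$;
- for each $1\le j<k$, (2.5) with $\eta=2^{-j}$ and with $x+k-j$ in place of $x$.

Its complement has probability at most $(3+\frac1{e-1})e^{-x}\le3.6\,e^{-x}$.

On this event, (2.1) and (2.3) with $\rho=\nu$ give
$$\bar\Phi_f(\lambda_k)\le\lambda_k\nu\bar{\mathbb P}_{\cdot,f}+K(\nu,\pi)\le\Phi_f(2\lambda_k)+4^{-k}x.\tag{6.1}$$

**Lemma 6.1.** *Let $k\ge2$. On $\Omega(k,x)$, every $y\in\mathcal Y^N$ satisfies*
$$\rho_{y,1}R-R(f)\le r(y)-r(f)+17p(y,k)+22\cdot2^{-k}\,\bar{\mathbb P}_{y,f}+\frac{7\cdot2^kx}{N},\tag{6.2}$$
$$\bar{\mathbb P}_{y,f}\le4\rho_{y,1}\mathbb P_{\cdot,f}+8p(y,k)+\frac{4x}N.\tag{6.3}$$

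*Proof.* For $1\le j\le k$, abbreviate
$$\rho_j=\rho_{y,j},\qquad e_j=\rho_j\bar{\mathbb P}_{\cdot,y},\qquad K_j=K(\rho_j,\nu),$$
and put $\delta=\bar{\mathbb P}_{y,f}$ and $p=p(y,k)$. Note that $e_1\le2p$.

*The divergences.* Computing with the two densities gives
$$K_j=\bar\Phi_y(\lambda_j)-\lambda_je_j+2\lambda_k\rho_j\mathbb P_{\cdot,f}-\Phi_f(2\lambda_k).$$
By (2.2) and the triangle inequality,
$$2\lambda_k\rho_j\mathbb P_{\cdot,f}\le4\lambda_k(e_j+\delta)+4^{1-k}(K_j+x).$$
By (6.1) and the triangle inequality,
$$\Phi_f(2\lambda_k)\ge\bar\Phi_y(\lambda_k)-\lambda_k\delta-4^{-k}x.$$
Since $4^{-k}\le\frac1{16}$ and $\lambda_k\le\lambda_j$, these three relations yield
$$\tfrac34K_j\le\bar\Phi_y(\lambda_j)-\bar\Phi_y(\lambda_k)+3\lambda_je_j+5\lambda_k\delta+\tfrac5{16}x.$$
By concavity, $\bar\Phi_y(\lambda_{i-1})-\bar\Phi_y(\lambda_i)\le3\lambda_ie_i$. Therefore
$$K_j\le4\sum_{i=j}^k\lambda_ie_i+7\lambda_k\delta+x.\tag{6.4}$$
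Summing over $j$, and using $\sum_{j\le i}2^j\le2^{i+1}$,
$$\frac1N\sum_{j=1}^k2^jK_j\le8p+14\cdot2^{-k}\delta+\frac{2^{k+1}x}N.\tag{6.5}$$

*The chain.* Apply (2.5) to each pair $(\rho_j,\rho_{j+1})$ with $j<k$, and (2.4) to $\rho_k$. The triangle inequality through $y$ gives
$$(\rho_j\otimes\rho_{j+1})\bar{\mathbb P}_{\cdot,\cdot}\le e_j+e_{j+1},\qquad\rho_k\bar{\mathbb P}_{\cdot,f}\le e_k+\delta.$$
Adding the $k$ inequalities, we obtain
$$\rho_1(R-r)-(R-r)(f)\le3p+2^{-k}\delta+\frac3{2N}\sum_{j=1}^k2^jK_j+\frac1N\sum_{j=1}^k2^j(x+k-j).$$
The last sum is at most $2^k(2x+2)\le4\cdot2^kx$. By (6.5), the right side is thus at most
$$15p+22\cdot2^{-k}\delta+7\cdot2^kx/N.$$
Since $\rho_1r\le r(y)+e_1\le r(y)+2p$, this proves (6.2).

*The distance.* By the triangle inequality and (2.3),
$$\delta\le e_1+\rho_1\bar{\mathbb P}_{\cdot,f}\le2p+2\rho_1\mathbb P_{\cdot,f}+\frac{K_1+x}N.$$
By (6.4), $K_1/N\le2p+\frac7{16}\delta+x/N$. Substituting and rearranging gives (6.3). □

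#### 6.3.2. Second step: using the game

If $\tau<1/N$, the right side of (3.2) exceeds one and there is nothing to prove. Otherwise, choose the integer $l$ with $2\tau\le2^{-l}<4\tau$. Then $2\le l\le\log_2N$. Put
$$x=\log(7\epsilon^{-1}),\qquad x_k=x+l-k\quad(1\le k\le l),\qquad\xi=2^lx/N.$$
Since $x\ge1$, we have $2^kx_k/N\le\xi$ for all $k\le l$.

We work on the event where $\Omega(k,x_k)$ holds for every $1\le k\le l$, and where in addition
$$\bar\Phi_f(\lambda_l/2)\ge\Phi_f(\lambda_l/4)-x.\tag{6.6}$$
For $\lambda\le N$ we have $\mathbb E\exp(-\lambda\bar{\mathbb P}_{g,f})\le\exp(-\lambda\mathbb P_{g,f}/2)$. By Markov's inequality, (6.6) therefore fails with probability at most $e^{-x}$. The total failure probability is at most
$$\Big(\frac{3.6}{1-e^{-1}}+1\Big)e^{-x}\le\epsilon.$$

Take any pair $(y,k)$ of the game, and apply Lemma 6.1 at the scale $k'=\min(k,l)\ge2$. We have
$$p(y,k')\le p(y,k),\qquad 2^{-k'}\le2^{-k}+2^{-l},\qquad 4x_{k'}/N\le\xi.$$
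Inequality (6.2) gives
$$\rho_{y,1}R-R(f)\le r(y)-r(f)+17p(y,k)+22(2^{-k}-2^{-l})\bar{\mathbb P}_{y,f}+44\cdot2^{-l}\bar{\mathbb P}_{y,f}+7\xi.$$
Since $2^{-l}\le\frac14$, inequality (6.3) gives
$$44\cdot2^{-l}\bar{\mathbb P}_{y,f}\le176\cdot2^{-l}\rho_{y,1}\mathbb P_{\cdot,f}+88p(y,k)+11\xi.$$
Together these read
$$\rho_{y,1}R-R(f)\le G\big((y,k),(f,l)\big)+176\cdot2^{-l}\rho_{y,1}\mathbb P_{\cdot,f}+105p(f,l)+18\xi.$$
Average with respect to $\hat w$ and use (3.1):
$$\hat\rho R-R(f)\le176\cdot2^{-l}\,\hat\rho\mathbb P_{\cdot,f}+105p(f,l)+18\xi.\tag{6.7}$$

#### 6.3.3. Third step: the penalty of the comparator

For $j\le l$, concavity and monotonicity of $\bar\Phi_f$, followed by (6.1) and (6.6), give
$$\rho_{f,j}\bar{\mathbb P}_{\cdot,f}\le\frac2{\lambda_j}\big[\bar\Phi_f(\lambda_j)-\bar\Phi_f(\lambda_l/2)\big]\le\frac2{\lambda_j}\big[\Phi_f(2\lambda_j)-\Phi_f(\lambda_l/4)+x+4^{-j}x_j\big].$$
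The last two terms contribute at most $(4+\frac23)\xi$ to $p(f,l)$. For the main term,
$$\Phi_f(2\lambda_j)-\Phi_f(\lambda_l/4)=\int_{2^{-l-1}}^{\sqrt2\,2^{-j}}2Nh\,\mathcal E_f(Nh^2)\,dh.$$
The sum of $2^j$ over the integers $j\ge1$ with $2^j\le\sqrt2/h$ is at most $2\sqrt2/h$. Since $2^{-l-1}\ge\tau$, we obtain
$$p(f,l)\le8\sqrt2\int_\tau^1\mathcal E_f(Nh^2)\,dh+5\xi.$$
Insert this in (6.7), with $2^{-l}<4\tau$ and $\xi\le x/(2N\tau)$:
$$\hat\rho R-R(f)\le704\,\tau\,\hat\rho\mathbb P_{\cdot,f}+1188\int_\tau^1\mathcal E_f(Nh^2)\,dh+\frac{272\,x}{N\tau}.$$
This proves (3.2). Integrating over $\epsilon$ gives (3.3), because $1+\log7<3$.

### 6.4. Proof of Corollary 3.3

Let $\Delta=\hat\rho R-R(\tilde f)$ and $x=\log(7\epsilon^{-1})$. By Jensen's inequality, $\hat\rho\mathbb P_{\cdot,\tilde f}\le C''\Delta^{1/\kappa}$. Theorem 3.2 and (PM) give
$$\Delta\le C_0C''\tau\Delta^{1/\kappa}+C_0J(\tau),\qquad J(\tau)\triangleq C'N^{-\frac1{1+q}}\int_\tau^1h^{-\frac2{1+q}}dh+\frac x{N\tau}.$$

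If $\kappa=1$, take $\tau=(2C_0C'')^{-1}$. Then $\Delta\le2C_0J(\tau)\le\breve CxN^{-1/(1+q)}$.

If $\kappa>1$, one of the two terms on the right is at least $\Delta/2$. Hence
$$\Delta\le(2C_0C''\tau)^{\frac\kappa{\kappa-1}}+2C_0J(\tau).$$

- For $q<1$, the integral is at most $\breve C\tau^{-\frac{1-q}{1+q}}$. Take $\tau=\frac18N^{-\frac{\kappa-1}{2\kappa-1+q}}$.
- For $q=1$, the integral is $\log(\tau^{-1})$. For $q>1$, it is bounded. In both cases take $\tau=\frac18N^{-1/2}$.

In each case $\Delta\le\breve Cxv_N(\kappa,q)$.

For the bounds in expectation, apply (3.3) conditionally on the prior and then average over the prior. The same computation applies to $\mathbb E\Delta$, with $x=3$.

### 6.5. Proof of Theorem 4.4

Let $L=\lfloor\log_2N\rfloor$. From the unlabeled sample, take disjoint blocks $\mathbf X_0,\dots,\mathbf X_{L-1}$, where $\mathbf X_j$ has size $2^j$. Start from any prior $\pi^{(0)}$ and set
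$$\pi^{(j+1)}=\pi^{(j)}T_{\mathbf X_j}.$$
Let $b_j=\mathbb E\Phi_f^{\pi^{(j)}}(2^j)$, so that $b_0\le1$. The prior $\pi^{(j)}$ is independent of $\mathbf X_j$. Lemma 4.1, applied conditionally, gives
$$b_{j+1}\le b_j+2^{j+1}a_{2^j}(\mu,f).$$

Let $\pi$ be a mixture of $\pi^{(0)},\dots,\pi^{(L)}$ that gives $\pi^{(j)}$ a weight of at least $\frac1{(j+1)(j+2)}$. For $2^k\le\lambda<2^{k+1}$, concavity gives
$$\Phi_f^\pi(\lambda)\le2\log(k+2)+\Phi_f^{\pi^{(k)}}(\lambda)\le2\log(k+2)+2\Phi_f^{\pi^{(k)}}(2^k).$$
Take expectations and use the recursion for $b_k$.

### 6.6. Proof of Theorem 5.1

We use Assouad's argument with unequal atoms. Consider finitely many atoms $i$, with masses $m_i$ and biases $h_i\le\frac12$, such that $Nm_ih_i^2\le\frac14$. Put the remaining mass on a point with label $0$.

The model consists of all labelings of the atoms, extended by $0$. For each labeling, let $Y$ agree with it at atom $i$ with probability $(1+h_i)/2$. That labeling is then the Bayes classifier.

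If two labelings differ only at $i$, the divergence between the corresponding sample laws is
$$Nm_ih_i\log\frac{1+h_i}{1-h_i}\le2(\log3)Nm_ih_i^2\le0.55.$$
By Pinsker's inequality, when the labeling is uniformly distributed, any estimator is wrong at $i$ with probability at least $\frac15$. So the maximal excess risk is at least
$$\frac15\sum_im_ih_i.\tag{6.8}$$

*First case: $q<1$ or $\kappa=1$.* Let $t=N^{-1/(2\kappa-1+q)}$. Take $\lceil t^{-q}\rceil$ atoms of equal mass and total mass $t$, all with bias $h=\frac12(Nt^{1+q})^{-1/2}$.

For finite $\kappa$ we have $h=t^{\kappa-1}/2$. Hence $\mathbb P_{g,\tilde f}^\kappa\le2[R(g)-R(\tilde f)]$, which gives (MA). For the uniform prior,
$$\mathcal E_{\tilde f}(\lambda)\le\min\{t,\,2t^{-q}/\lambda\}\le2\lambda^{-\frac1{1+q}}.$$
The bound (6.8) equals $th/5=v_N/10$.

*Second case: $q>1$.* The previous family with $\kappa=1$ satisfies (MA) for every $\kappa$, and gives the announced rate.

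*Third case: $q=1$ and $\kappa>1$.* For each integer $j\ge1$ with $N^{1/(2\kappa)}\le2^j\le\sqrt N$, take $2^j$ atoms of mass $4^{-j}$ and bias $2^{j-1}/\sqrt N$. Each level contributes $1/(10\sqrt N)$ to (6.8). For large $N$ there are at least $\breve C\log N$ levels.

The atoms have total mass at most $\min\{1,2N^{-1/(2\kappa)}\}$, and every bias is at least $\frac12N^{-(\kappa-1)/(2\kappa)}$. For finite $\kappa$ this gives $\mathbb P_{g,\tilde f}^\kappa\le2^\kappa[R(g)-R(\tilde f)]$, which is (MA).

For each $k\ge0$, let the prior give weight $2^{-k-1}$ to the uniform distribution on the labelings that vanish at all levels $j>k$. These levels have total mass at most $2^{-k}$. So for $2^{-k}\le u<2^{1-k}$,
$$H_{\tilde f}(u)\le(k+1+2^{k+1})\log2\le6/u.$$
By Lemma 1.1, (PM) holds with $C'=7$.

## References

1. A. R. Asadi and E. Abbe, *Chaining meets chain rule: multilevel entropic regularization and training of neural networks*, J. Mach. Learn. Res. **21** (2020).
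2. J.-Y. Audibert, *Classification under polynomial entropy and margin assumptions and randomized estimators*, Preprint 908, Laboratoire de Probabilités et Modèles Aléatoires, 2004.
3. J.-Y. Audibert and O. Bousquet, *Combining PAC-Bayesian and generic chaining bounds*, J. Mach. Learn. Res. **8** (2007).
4. G. M. Benedek and A. Itai, *Learnability with respect to fixed distributions*, Theoret. Comput. Sci. **86** (1991).
5. O. Catoni, *PAC-Bayesian supervised classification: the thermodynamics of statistical learning*, IMS Lecture Notes Monogr. Ser. **56**, 2007.
6. N. Cesa-Bianchi, Y. Mansour and G. Stoltz, *Improved second-order bounds for prediction with expert advice*, Mach. Learn. **66** (2007).
7. Y. Chu and M. Raginsky, *A unified framework for information-theoretic generalization bounds*, NeurIPS, 2023.
8. R. M. Dudley, S. R. Kulkarni, T. Richardson and O. Zeitouni, *A metric entropy bound is not sufficient for learnability*, IEEE Trans. Inform. Theory **40** (1994).
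9. P. C. Fishburn, *Probabilistic social choice based on simple voting comparisons*, Rev. Econom. Stud. **51** (1984).
10. P. D. Grünwald and N. A. Mehta, *Fast rates for general unbounded loss functions: from ERM to generalized Bayes*, J. Mach. Learn. Res. **21** (2020).
11. S. Hanneke, H. Wang and M. Xu, *Optimal learning under Tsybakov noise*, arXiv:2608.08416, 2026.
12. D. Haussler and M. Opper, *Mutual information, metric entropy and cumulative relative entropy risk*, Ann. Statist. **25** (1997).
13. M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan, *Realizable learning is all you need*, TheoretiCS (2024), arXiv:2111.04746.
14. V. Koltchinskii, *Local Rademacher complexities and oracle inequalities in risk minimization*, Ann. Statist. **34** (2006).
15. W. M. Koolen, P. Grünwald and T. van Erven, *Combining adversarial guarantees and stochastic fast rates in online learning*, NIPS, 2016.
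16. R. Livni and S. Moran, *A limitation of the PAC-Bayes framework*, NeurIPS, 2020.
17. J. Liu, *Simple and sharp generalization bounds via lifting*, arXiv:2508.18682, 2025.
18. P. Massart and É. Nédélec, *Risk bounds for statistical learning*, Ann. Statist. **34** (2006).
19. M. E. Mathiasen, J. Qian and N. Zhivotovskiy, *An optimal agnostic PAC algorithm*, arXiv:2608.06363, 2026.
20. R. Pathak and N. Zhivotovskiy, *Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes*, arXiv:2603.02714, 2026.
21. N. Syring and R. Martin, *Gibbs posterior concentration rates under sub-exponential type losses*, Bernoulli **29** (2023).
22. A. B. Tsybakov, *Optimal aggregation of classifiers in statistical learning*, Ann. Statist. **32** (2004).
23. A. L. Vol'berg and S. V. Konyagin, *On measures with the doubling condition*, Math. USSR-Izv. **30** (1988).
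24. I. Zadik, *A Bayesian proof and interpretation of Talagrand's majorizing measure theorem*, arXiv:2605.30321, 2026.
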